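# A Newton-type method for convex polynomials of fixed degree with $O(n^{1/3})$ iterations per digit of accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the unconstrained minimization of a convex polynomial of fixed even degree $p\ge4$ in $n$ variables. The polynomial is bounded below and is given by its $m$ monomials. Its Hessian matrix may be singular at the solutions or at every point. We propose a deterministic Newton-type method whose linear systems are built from Gaussian averages of the Hessian matrix. After an initialization whose length is doubly logarithmic in the data, the method halves a given upper bound on the objective gap every $O(n^{(p-2)/(3p-2)})$ iterations, with a constant that depends only on $p$. An iteration costs $O(m+n^\omega)$ exact arithmetic operations, where $\omega$ is an exponent of matrix multiplication. The exponent $(p-2)/(3p-2)$ is less than $1/3$ and equals $1/5$ for quartics. To our knowledge, condition-free iteration bounds sublinear in $n$ were known only for structured objectives such as $\ell_p$-regression.

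**Keywords:** convex polynomial; regularized Newton method; singular Hessian matrices; global linear convergence; Lewis weights

**Mathematics Subject Classification:** 49M15, 90C25, 90C60

## 1. Introduction

The problem studied in this paper is

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ is a convex polynomial of degree at most $p$, and $p\ge4$ is a fixed even integer. We write $g(x)=\nabla f(x)$, $G(x)=\nabla^2f(x)$ and $f^*=\min f$. The Euclidean norm is $\|\cdot\|$, and $\|h\|_A^2=h^{\mathrm T}Ah$. Constants, including those hidden in $O(\cdot)$ and $\lesssim$, depend only on $p$.

When $G(x_k)$ is singular, the Newton equation is usually replaced by

$$(G(x_k)+\mu_kI)d_k=-g(x_k),\qquad\mu_k>0.\tag{1.2}$$

Li et al. [1] proved local quadratic convergence of (1.2) under a local error bound, and Fan and Yuan [2] added a correction step. Wang and Huang [3] combined a second solve with an Armijo search and proved $\liminf\|g(x_k)\|=0$ for bounded iterates. Their aim was a fast method for functions whose Hessian matrices are singular everywhere. Their model problem, taken from [1], is the convex quartic

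$$f(x)=\frac12\sum_{i=1}^{n-1}(x_i-x_{i+1})^2+\frac1{12}\sum_{i=1}^{n-1}\alpha_i(x_i-x_{i+1})^4,\qquad\alpha_i\ge0.$$

Global rates are known for (1.2) and for accelerated versions of it [4–6]. They depend polynomially on a smoothness constant and on a Euclidean distance to the solutions. For a convex polynomial these quantities can be exponentially large in the length of the input, and the local error bound already fails for $x^4$.

Problem (1.1) is also the subproblem of higher-order Newton methods [7, 8], and Nesterov [7] pointed out the lack of methods for it. Slot, Steurer and Wiedmer [9] bounded the norm of a minimizer and obtained the first polynomial-time algorithm, using the ellipsoid method. The cutting-plane method of Jiang et al. [10] reduces the work to order $n$ gradients and $n^3$ further operations per digit of accuracy.

Fewer iterations suffice when $f$ has a special form. For $\ell_p$-regression with $m$ rows, Adil et al. [11] needed about $m^{(p-2)/(3p-2)}$ linear systems. Jambulapati, Liu and Sidford [12] replaced $m$ by the dimension $n$, using Lewis weights. Bullins [13] obtained the exponent $1/5$, in the number of rows, for quartics whose leading part is $\|Ax\|_4^4$. For other quartics, the rates of Nesterov [14] and of Dragomir and Nesterov [15] depend on a condition number of the leading part, and [15] gives a preconditioner for a structured class. These preconditioners and reweighting schemes rely on a decomposition of $f$ into simple terms, which a general convex polynomial does not provide.

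We show that the exponent

$$\theta=\frac{p-2}{3p-2}$$

is attained for every convex polynomial of degree at most $p$ that has a minimizer. The idea is to replace both matrices in (1.2) by Gaussian averages of $G$. These averages can be computed from the coefficients of $f$ at the cost of one Hessian matrix.

Theorem 3.1 gives the iteration bound. Theorem 4.1 treats rational input of encoding length $\mathcal L$ with $m$ monomials. It shows that relative accuracy $\epsilon$ is reached in

$$O\big((n^\theta\log(n/\epsilon)+\log^2\mathcal L)(m+n^\omega)\big)$$

exact arithmetic operations. No error bound, bounded level set or nonsingularity is assumed.

Several ingredients have earlier sources.

- Our scaling matrix plays the role of Lewis weights [16, 17] in [12]. The equation behind it also occurs in Gaussian variational approximation [18].
- The inner iteration is based on the accelerated method with line search of Nesterov et al. [19].
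- Accumulating matrices in the metric follows [20] and resembles the width reduction in [11].

Section 2 states the method, and Section 3 proves its rate of convergence. Section 4 counts arithmetic operations, and Section 5 concludes.

## 2. The algorithm

Let

$$D_x(h)=f(x+h)-f(x)-g(x)^{\mathrm T}h\ge0.$$

For $\Sigma\succeq0$ and a Gaussian vector $z\sim\mathcal N(0,\Sigma)$, define

$$\Phi_x(\Sigma)=\mathbb E\,D_x(z),\qquad B_x(\Sigma)=\int_0^1\mathbb E\,G(x+bz)\,db.\tag{2.1}$$

We call $B_x(\Sigma)$ an *averaged Hessian matrix*. Both quantities are evaluated exactly (Lemma 4.1), so no sampling is involved.

Let $r$ be the least positive integer with $r^{p(3p-2)/2}\ge n$, and put $\rho=r^p$ and $N=\rho^{(p-2)/2}$. Then

$$n\le N\rho^p\lesssim n,\qquad N\lesssim n^\theta.\tag{2.2}$$

The method works in stages. Each stage has a number $\Delta>0$ that bounds the objective gap, and we always write

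$$t=\Delta/n,\qquad\tau=t\rho^p=t\rho^2N^2.\tag{2.3}$$

The first routine computes the matrix that replaces the identity in (1.2).

**Algorithm 2.1** (scaling matrix)

**step 0:** Given $x$, $\Delta$, $A\succ0$ and $Q\ge2$. Let $\ell\ge0$ be the least integer with $2^{2^\ell}\ge Q$.

**step 1:** Replace $A$ by $A+B_x(tA^{-1})$.

**step 2:** For $i=\ell,\ell-1,\dots,0$, put $s=2^{2^i}$ and perform the following update $p$ times:

$$A\leftarrow s^{-2}A+s^{p-2}B_x(tA^{-1}).\tag{2.4}$$

Return $A$.

The second routine computes the matrix that replaces $G(x)$. The matrix $G(x)$ can vanish in a direction along which $f$ grows quickly. The routine therefore averages on larger and larger scales, and it keeps only the directions in which the previous average was large.

**Algorithm 2.2** (local matrix)

**step 0:** Given $x$, $\Delta$ and $A\succ0$. Set $\Sigma_0=tA^{-1}$, $s_i=r^{p-i}$ and $\beta_i=\tau/s_i^{p-2}$.

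**step 1:** For $i=0,\dots,p/2-1$, compute

$$B_i=B_x(\Sigma_i),\qquad\Sigma_{i+1}=r^2\,\Sigma_iB_i(\beta_iI+\Sigma_iB_i)^{-1}\Sigma_i.\tag{2.5}$$

**step 2:** Return $M(x)=B_x(\Sigma_{p/2})$.

The inverse in (2.5) exists because $\Sigma_iB_i$ has nonnegative eigenvalues. The next two algorithms use constants $L\ge1$, $c_*\in\mathbb N$ and $Q_*\ge2$. They depend only on $p$ and are fixed in Section 3.

**Algorithm 2.3** (one stage)

**step 0:** Given $x_0$, $\Delta$ and $A\succ0$. Set $\Lambda=LN^2$, $J=c_*N$, $W_{-1}=A$, $\bar g=0$ and $j=k=0$.

**step 1:** Compute $W_k=W_{k-1}+M(x_k)/N$ and $v_k=x_0-W_k^{-1}\bar g$.

**step 2:** Let $\varphi(b)=f(x_k+b(v_k-x_k))$. If $\varphi'(0)\ge0$, take $b=0$. Otherwise, if $\varphi'(1)\le0$, take $b=1$. In the remaining case, find by bisection $b\in[0,1]$ with $-\Delta/8\le\varphi'(b)\le0$. Set $y_k=x_k+b(v_k-x_k)$.

**step 3:** Solve $W_kd_k=-g(y_k)$ and set $\gamma_k=-g(y_k)^{\mathrm T}d_k$. Apply the first case that holds.

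- (a) If $f(x_k)-f(y_k)\ge\tau$, set $x_{k+1}=y_k$.
- (b) If $\gamma_k>\Lambda\tau$, set $x_{k+1}=y_k+(\tau/\gamma_k)d_k$.
- (c) Otherwise set $x_{k+1}=y_k+d_k/\Lambda$, increase $j$ by one, and then add $\frac{j}{2\Lambda}g(y_k)$ to $\bar g$.

**step 4:** Increase $k$ by one. If $k=J$, return $x_J$. Otherwise go to step 1.

**Algorithm 2.4** (complete method)

**step 0:** Given $\bar x$, $\Delta_0>0$, $R>0$ and $\varepsilon>0$. Set $x=\bar x$, $\Delta=\Delta_0$, $A=I$ and $Q=Q_0$, where

$$Q_0=4+\frac{R^2+\Phi_{\bar x}(\Delta_0I/n)}{\Delta_0}.$$

**step 1:** If $\Delta\le\varepsilon$, return $x$. Otherwise replace $A$ by the output of Algorithm 2.1.

**step 2:** Replace $x$ by the output of Algorithm 2.3 started from $x_0=x$. Halve $\Delta$, set $Q=Q_*$, and go to step 1.

By an *iteration* we mean one update of $A$ in Algorithm 2.1, or one pass through steps 1–4 of Algorithm 2.3.

## 3. Convergence analysis

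We make two assumptions.

**Assumption 3.1.** The function $f$ is a convex polynomial of degree at most $p$ and has a minimizer $x^*$, which need not be unique.

**Assumption 3.2.** The input of Algorithm 2.4 satisfies $f(\bar x)-f^*\le\Delta_0$ and $\|\bar x-x^*\|\le R$.

Assumption 3.1 is in force throughout. We repeatedly use the equivalence of all norms on polynomials of degree at most $p$ in one or two variables. We say that $f$ *varies by at most $\delta$* on a segment if its maximum and minimum there differ by at most $\delta$.

**Lemma 3.1.** *For all $x,h,u\in\mathbb R^n$, the following hold.*

*(a) All coefficients of the polynomial $q(b)=h^{\mathrm T}G(x+bh)h$ are $O(D_x(h))$. Moreover, $D_x(bh)\lesssim\max\{b^2,|b|^p\}D_x(h)$ for every real $b$.*

*(b) $D_x(h+u)\lesssim D_x(h)+D_x(u)$.*

*(c) $h^{\mathrm T}G(x+u)h\lesssim D_{x+u}(h)\lesssim D_x(h)+D_x(u)$.*

*(d) If $f$ varies by at most $\delta$ on $[x,x+h]$, then $D_x(h)\lesssim\delta$.*

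*Proof.* Since $q\ge0$, we have $D_x(h)=\int_0^1(1-b)|q(b)|\,db$, and the right side is a norm of $q$. This bounds the coefficients, and integrating twice gives the rest of (a).

By convexity, $D_x(h+u)\le\frac12D_x(2h)+\frac12D_x(2u)$, which gives (b).

The first inequality in (c) follows from (a) at the point $x+u$; see also [8, Lemma 5]. The second follows from (a), (b) and

$$D_{x+u}(h)+D_{x+u}(-h)=D_x(u+h)+D_x(u-h)-2D_x(u).$$

In (d), the polynomial $f(x+bh)-f(x)$ is bounded by $\delta$ in absolute value on $[0,1]$. Its derivative at zero is therefore $O(\delta)$, and so is $D_x(h)$. □

In particular, convexity and (d) give

$$D_x(y-x)\lesssim\Delta\qquad\text{whenever }f(x),f(y)\le f^*+\Delta.\tag{3.1}$$

The next lemma contains all that we need about averaged Hessian matrices. Its constants do not depend on $n$.

**Lemma 3.2.** *Let $\Sigma\succeq0$, $B=B_x(\Sigma)$ and $s\ge1$.*

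*(a) If $uu^{\mathrm T}\preceq s^2\Sigma$, then $h^{\mathrm T}G(x+u)h\lesssim s^{p-2}h^{\mathrm T}Bh$ for every $h$.*

*(b) If $0\preceq\Sigma'\preceq s^2\Sigma$, then $\Phi_x(\Sigma')\lesssim s^{p-2}\operatorname{tr}(B\Sigma')$.*

*(c) $h^{\mathrm T}Bh\lesssim D_x(h)+\Phi_x(\Sigma)$ for every $h$, and $\operatorname{tr}(B\Sigma)\lesssim\Phi_x(\Sigma)$.*

*Proof.* (a) Put $u_0=u/s$. Write $z=\eta u_0+z''$, where $\eta\sim\mathcal N(0,1)$ and $z''\sim\mathcal N(0,\Sigma-u_0u_0^{\mathrm T})$ are independent. For fixed $z''$, the polynomial

$$P(a,b)=h^{\mathrm T}G(x+au_0+bz'')h$$

is nonnegative and has degree at most $p-2$. The expression $\int_0^1\mathbb E_\eta|P(b\eta,b)|\,db$ is a norm on bivariate polynomials of that degree. Hence

$$h^{\mathrm T}G(x+u)h=P(s,0)\lesssim s^{p-2}\int_0^1\mathbb E_\eta P(b\eta,b)\,db.$$

Taking the expectation over $z''$ proves (a).

(b) Lemma 3.1(a) gives $\Phi_x(\Sigma')\lesssim s^p\Phi_x(\Sigma'/s^2)$, so we may assume $s=1$. Write $z=z'+z''$, with independent Gaussian vectors of covariances $\Sigma'$ and $\Sigma-\Sigma'$. Then

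$$F(b)=\mathbb E\,D_{x+bz''}(z')$$

is a nonnegative polynomial of degree at most $p$, and $F(0)=\Phi_x(\Sigma')$.

Let $b\in[1/2,1]$ and $y=x+bz''$. By Lemma 3.1(a) and convexity,

$$D_y(z')\lesssim D_y(bz')\le b\,(g(y+bz')-g(y))^{\mathrm T}z'.$$

We have $\mathbb E\,g(y)^{\mathrm T}z'=0$. Gaussian integration by parts in $z'$ therefore yields

$$F(b)\lesssim\operatorname{tr}\big(\Sigma'\,\mathbb E\,G(x+bz)\big).$$

Consequently, $F(0)\lesssim\int_{1/2}^1F(b)\,db\lesssim\operatorname{tr}(B\Sigma')$.

(c) For $b\in[0,1]$, Lemma 3.1 gives $h^{\mathrm T}G(x+bz)h\lesssim D_x(h)+D_x(z)$. Averaging over $b$ and $z$ proves the first inequality. Averaging that inequality over $h\sim\mathcal N(0,\Sigma)$ proves the second. □

We now analyze the scaling matrix.

**Lemma 3.3.** *There is a constant $K$, independent of $Q$, with the following properties. Algorithm 2.1 makes $O(1+\log\log(2Q))$ updates, and its output satisfies*

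$$\Phi_x(\Sigma)\le K\operatorname{tr}(A\Sigma)\qquad\text{for all }0\preceq\Sigma\preceq tA^{-1}.\tag{3.2}$$

*Suppose also that $f$ varies by at most $\Delta$ on $[x,x+h]$, and that the input matrix satisfies*

$$\|h\|_A^2\le Q\Delta,\qquad\Phi_x(tA^{-1})\le Q\Delta.\tag{3.3}$$

*Then the output satisfies $\|h\|_A^2\le K\Delta$.*

*Proof.* The number of updates is $1+p(\ell+1)$. Every update has the form $A'=s^{-2}A+s^{p-2}B$ with $B=B_x(tA^{-1})$ and $s\ge1$. If $\Sigma\preceq tA'^{-1}$, then $\Sigma\preceq s^2tA^{-1}$, and Lemma 3.2(b) gives

$$\Phi_x(\Sigma)\lesssim s^{p-2}\operatorname{tr}(B\Sigma)\le\operatorname{tr}(A'\Sigma).$$

Thus (3.2) holds after every update. In particular, $\Phi_x(tA'^{-1})\lesssim tn=\Delta$.

By Lemma 3.1(d), $D_x(h)\lesssim\Delta$. Lemma 3.2(c) now provides a constant $C_1$ with two properties. After step 1 we have $\|h\|_A^2\le C_1Q\Delta$, and every later update satisfies

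$$\|h\|_{A'}^2\le s^{-2}\|h\|_A^2+C_1s^{p-2}\Delta.$$

Suppose that $\|h\|_A^2\le3C_1s^{2p}\Delta$ before the $p$ updates with parameter $s\ge2$. This is true for the first value of $s$, since that value is at least $Q$. After these updates,

$$\|h\|_A^2\le3C_1\Delta+\tfrac43C_1s^{p-2}\Delta\le3C_1s^p\Delta.$$

This is the required inequality for the next parameter, which is $\sqrt s$. The last parameter is $2$, so the output satisfies $\|h\|_A^2\le3\cdot2^pC_1\Delta$. □

We call $A$ *adapted* to $(x_0,\Delta)$ if

- $f(x_0)\le f^*+\Delta$;
- (3.2) holds at $x=x_0$;
- $\|x^*-x_0\|_A^2\le K\Delta$.

If (3.2) holds at $x_0$, then for all $s\ge1$,

$$\begin{aligned}\Phi_{x_0}(\Sigma)&\lesssim s^{p-2}\operatorname{tr}(A\Sigma)&&\text{if }0\preceq\Sigma\preceq s^2tA^{-1},\\ D_{x_0}(u)&\lesssim s^{p-2}\|u\|_A^2&&\text{if }\|u\|_A^2\le s^2t.\end{aligned}\tag{3.4}$$

The first line follows from Lemma 3.1(a). For the second, take $\Sigma=uu^{\mathrm T}$ and note that $D_{x_0}(\eta u)\ge D_{x_0}(u)$ when $\eta\ge1$.

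The next lemma is the main step. It shows that $M(x)$ is small on the vector $x^*-x_0$, and yet controls $f$ on a ball around $x$ that is $\rho$ times larger than the basic scale $\sqrt t$.

**Lemma 3.4.** *Let $A$ be adapted to $(x_0,\Delta)$, let $f(x)\le f^*+\Delta$, and let $M=M(x)$. Then*

$$\|x^*-x_0\|_M^2\lesssim\Delta,\tag{3.5}$$

*and*

$$D_x(h)\lesssim N\,h^{\mathrm T}Mh+\tau\qquad\text{whenever }\|h\|_A^2\le t\rho^2.\tag{3.6}$$

*Proof.* Substitute $\sqrt t\,A^{-1/2}x$ for $x$ and divide $f$ by $t$. Algorithm 2.2 is invariant under this change, so we may assume $A=I$ and $t=1$. Then

$$\Delta=n,\qquad\tau=\rho^p,\qquad\beta_i=r^{2p+i(p-2)}.$$

Put $H_i=\Sigma_i^{1/2}B_i\Sigma_i^{1/2}$ and $T_i=H_i(\beta_iI+H_i)^{-1}$. Formula (2.5) becomes

$$\Sigma_{i+1}=r^2\Sigma_i^{1/2}T_i\Sigma_i^{1/2},\qquad0\preceq T_i\preceq I,\qquad T_i\preceq H_i/\beta_i.\tag{3.7}$$

In particular, $\Sigma_i\preceq r^{2i}I$.

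*Proof of (3.5).* We show by induction that

$$r^{i(p-2)}\operatorname{tr}\Sigma_i\lesssim n,\qquad\Phi_x(\Sigma_i)\lesssim n\qquad(0\le i\le p/2).\tag{3.8}$$

There are only $p/2$ steps, so the constants depend only on $p$. The first inequality implies the second, because Lemma 3.1(c), (3.1) and (3.4) give

$$\Phi_x(\Sigma_i)\lesssim\Phi_{x_0}(\Sigma_i)+D_{x_0}(x-x_0)\lesssim r^{i(p-2)}\operatorname{tr}\Sigma_i+n.$$

The first inequality is clear for $i=0$. If (3.8) holds for some $i<p/2$, then $\operatorname{tr}H_i\lesssim n$ by Lemma 3.2(c). Hence (3.7) gives

$$r^{(i+1)(p-2)}\operatorname{tr}\Sigma_{i+1}\le\frac{r^{p(i+1)}}{\beta_i}\operatorname{tr}H_i\lesssim r^{2i-p}n\le n.$$

This proves (3.8).

By Lemma 3.1 and (3.1), $D_x(x^*-x_0)\lesssim D_x(x^*-x)+D_x(x_0-x)\lesssim n$. Now (3.5) follows from Lemma 3.2(c) and (3.8) with $i=p/2$.

*Proof of (3.6).* We first claim that

$$D_x(w)\lesssim s_i^{p-4}\,w^{\mathrm T}B_iw+\rho^p\qquad\text{if }ww^{\mathrm T}\preceq s_i^2\Sigma_i\text{ and }i<p/2.\tag{3.9}$$

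Write $q(b)=w^{\mathrm T}G(x+bw)w=\sum_{l=0}^{p-2}q_lb^l$. By Lemma 3.2(a), $0\le q(b)\lesssim w^{\mathrm T}B_iw$ for $|b|\le1/s_i$. Thus

$$|q_l|\lesssim s_i^l\,w^{\mathrm T}B_iw.$$

For the leading coefficient we use a different bound. It does not depend on $x$ and is homogeneous of degree $p$ in $w$. Lemma 3.1(a) at $x_0$ and (3.4) therefore give $|q_{p-2}|\lesssim\|w\|^p$. Moreover, $\|w\|\le s_ir^i=\rho$. Since

$$D_x(w)\le D_x(w)+D_x(-w)\le\sum_{l\text{ even}}|q_l|,$$

and every even $l<p-2$ is at most $p-4$, claim (3.9) follows.

Now let $\|h\|\le\rho$ and put $u_0=h$, so that $u_0u_0^{\mathrm T}\preceq s_0^2\Sigma_0$. Suppose that $u_iu_i^{\mathrm T}\preceq s_i^2\Sigma_i$. Write $u_i=\Sigma_i^{1/2}\xi$ with $\|\xi\|\le s_i$, and split it as

$$u_i=u_{i+1}+w_i,\qquad u_{i+1}=\Sigma_i^{1/2}T_i\xi,\qquad w_i=\Sigma_i^{1/2}(I-T_i)\xi.$$

Since $T_i^2\preceq T_i$, formula (3.7) gives $u_{i+1}u_{i+1}^{\mathrm T}\preceq s_{i+1}^2\Sigma_{i+1}$. We also have $w_iw_i^{\mathrm T}\preceq s_i^2\Sigma_i$ and

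$$w_i^{\mathrm T}B_iw_i=\beta_i^2\,\xi^{\mathrm T}H_i(\beta_iI+H_i)^{-2}\xi\le\beta_is_i^2.$$

Because $s_i^{p-2}\beta_i=\tau$, inequality (3.9) shows that $D_x(w_i)\lesssim\tau$.

Put $u=u_{p/2}$ and $w=\sum_{i<p/2}w_i$. Then $h=u+w$, and $D_x(w)\lesssim\tau$ by Lemma 3.1(b). For $b\in[0,1]$, let $G_b=G(x+bu)$. Since $s_{p/2}^{p-2}=N$, Lemma 3.2(a) gives

$$h^{\mathrm T}G_bh\lesssim N\,h^{\mathrm T}Mh.$$

For any $\lambda\ge1$, Lemma 3.1(a) and (c), applied to $\lambda w$, give

$$w^{\mathrm T}G_bw\lesssim\lambda^{-2}D_x(u)+\lambda^{p-2}\tau.$$

Therefore, for some constant $C$,

$$D_x(u)\le\max_{0\le b\le1}u^{\mathrm T}G_bu\le C\big(N\,h^{\mathrm T}Mh+\lambda^{-2}D_x(u)+\lambda^{p-2}\tau\big).$$

Choose a constant $\lambda\ge1$ with $\lambda^2\ge2C$ and move the term in $D_x(u)$ to the left side. Then $D_x(u)\lesssim N\,h^{\mathrm T}Mh+\tau$, and (3.6) follows from Lemma 3.1(b). □

We turn to one stage. By convexity, the line search in step 2 guarantees that

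$$f\text{ is nonincreasing from }x_k\text{ to }y_k,\qquad g(y_k)^{\mathrm T}(v_k-y_k)\ge-\Delta/8.\tag{3.10}$$

**Lemma 3.5.** *Let $A$ be adapted to $(x_0,\Delta)$, and let the constant $L$ be large enough. Then $f(x_k)$ is nonincreasing in Algorithm 2.3. At most $2N$ iterations use case (a) or (b), and case (c) gives*

$$f(x_{k+1})\le f(y_k)-\frac{\gamma_k}{2\Lambda}.\tag{3.11}$$

*In all cases, $\|x_{k+1}-y_k\|_A^2\le t\rho^2$.*

*Proof.* We argue by induction, so $f(x_k)\le f^*+\Delta$ and Lemma 3.4 applies at $x_k$. In case (a), the objective decreases by at least $\tau$ and $x_{k+1}=y_k$.

In cases (b) and (c), (3.10) shows that $f$ varies by at most $\tau$ on $[x_k,y_k]$. Hence $D_{x_k}(y_k-x_k)\lesssim\tau$.

Let $\|h\|_{W_k}^2=t\rho^2$. Since $W_k\succeq A+M(x_k)/N$, we have

$$\|h\|_A^2\le t\rho^2,\qquad N\,h^{\mathrm T}M(x_k)h\le N^2t\rho^2=\tau.$$

By (3.6) and Lemma 3.1(c), $D_{y_k}(h)\lesssim\tau=N^2\|h\|_{W_k}^2$. Lemma 3.1(a) extends this bound to shorter vectors. Thus, for a large enough constant $L$,

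$$D_{y_k}(h)\le\frac\Lambda2\|h\|_{W_k}^2\qquad\text{whenever }\|h\|_{W_k}^2\le t\rho^2.\tag{3.12}$$

In both cases the step from $y_k$ is $\alpha d_k$, where $\alpha\le1/\Lambda$ and $\alpha\gamma_k\le\tau$. Consequently,

$$\|\alpha d_k\|_{W_k}^2=\alpha^2\gamma_k\le\tau/\Lambda\le t\rho^2.$$

Inequality (3.12) now gives $f(x_{k+1})\le f(y_k)-\alpha\gamma_k/2$. This is (3.11) in case (c), and it is a decrease of at least $\tau/2$ in case (b).

The total decrease is at most $\Delta$. By (2.2), cases (a) and (b) therefore occur at most $2\Delta/\tau=2n/\rho^p\le2N$ times. □

**Lemma 3.6.** *Let $A$ be adapted to $(x_0,\Delta)$, fix $L$ as in Lemma 3.5, and let the constant $c_*$ be large enough. Then*

$$f(x_J)-f^*\le\Delta/2,\qquad\|x_J-x^*\|_A^2\lesssim\Delta.$$

*Each line search takes $O(1+\log n)$ bisections.*

*Proof.* Let $y^{(1)},\dots,y^{(j)}$ be the points $y_k$ at which case (c) has been used so far. Put

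$$a_i=\frac i{2\Lambda},\qquad S_j=\sum_{i=1}^ja_i=\frac{j(j+1)}{4\Lambda},$$

so that $a_j^2\le S_j/\Lambda$. With $W$ denoting the current matrix, define

$$\psi(u)=\frac12\|u-x_0\|_W^2+\sum_{i=1}^ja_i\big[f(y^{(i)})+g(y^{(i)})^{\mathrm T}(u-y^{(i)})\big].$$

After step 1, the minimizer of $\psi$ is $v_k$. We claim that the current iterate $x$ always satisfies

$$\min\psi\ge S_j\,(f(x)-\Delta/8).\tag{3.13}$$

This holds initially. It is preserved when $W$ increases or $f(x)$ decreases, so only case (c) needs to be checked.

Suppose that case (c) increases the counter from $j-1$ to $j$. The new minimum equals the old one plus

$$a_j\big[f(y_k)+g(y_k)^{\mathrm T}(v_k-y_k)\big]-\frac{a_j^2}2\gamma_k.$$

By (3.10) and the induction hypothesis, the new minimum is at least

$$S_j\Big(f(y_k)-\frac\Delta8-\frac{\gamma_k}{2\Lambda}\Big).$$

Together with (3.11), this proves (3.13).

By convexity, $\psi(x^*)\le S_jf^*+\frac12\|x^*-x_0\|_W^2$. The matrix $W$ is the sum of $A$ and at most $c_*N$ matrices $M(x_k)/N$. Thus (3.5) gives $\frac12\|x^*-x_0\|_W^2\le C_2c_*\Delta$, where $C_2$ does not depend on $c_*$. If $v$ is the minimizer of $\psi$, then $\psi(x^*)=\min\psi+\frac12\|x^*-v\|_W^2$. Hence

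$$S_j\big(f(x)-f^*-\Delta/8\big)+\frac12\|x^*-v\|_W^2\le C_2c_*\Delta.\tag{3.14}$$

At the end of the stage, $j\ge(c_*-2)N$ by Lemma 3.5. For $c_*>2$ we obtain $S_j\ge(c_*-2)^2/(4L)$, and therefore

$$f(x_J)-f^*\le\frac\Delta8+\frac{4LC_2c_*}{(c_*-2)^2}\,\Delta.$$

Fix $c_*$ so that the right side is at most $\Delta/2$.

Now $S_j\le J(J+1)/(4\Lambda)\lesssim1$ throughout the stage, so (3.14) gives $\|v_k-x^*\|_A^2\lesssim\Delta$. Each $y_k$ lies on $[x_k,v_k]$, and $\|x_{k+1}-y_k\|_A\le\rho\sqrt t$. It follows that, for all $k\le J$,

$$\|x_k-x^*\|_A\lesssim\sqrt\Delta+J\rho\sqrt t\lesssim\sqrt\Delta+\sqrt\tau\lesssim\sqrt\Delta.$$

The last inequality uses (2.2).

Finally, $\|v_k-x_k\|_A^2\lesssim nt$. Lemma 3.1, (3.1) and (3.4) then give $0\le\varphi''\lesssim n^{(p-2)/2}\Delta$ on $[0,1]$. Bisection keeps an interval $[b,b']$ with $\varphi'(b)\le0<\varphi'(b')$, so it reaches $\varphi'(b)\ge-\Delta/8$ after $O(1+\log n)$ steps. □

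**Theorem 3.1.** *Suppose that Assumptions 3.1 and 3.2 hold and that $0<\varepsilon<\Delta_0$. For suitable constants $L$, $c_*$ and $Q_*$ depending only on $p$, Algorithm 2.4 returns a point $x$ with $f(x)-f^*\le\varepsilon$ after*

$$O\Big(n^{\frac{p-2}{3p-2}}\Big\lceil\log_2\frac{\Delta_0}\varepsilon\Big\rceil+\log\log Q_0\Big)$$

*iterations.*

*Proof.* We show by induction that whenever Algorithm 2.1 is called, $f(x)\le f^*+\Delta$ and (3.3) holds with $h=x^*-x$. At the first call, this follows from Assumption 3.2 and the definition of $Q_0$.

Whenever these conditions hold, Lemma 3.3 produces an adapted matrix $A$. Lemma 3.6 then gives $f(x_J)\le f^*+\Delta/2$ and $\|x^*-x_J\|_A^2\lesssim\Delta$. By Lemma 3.1(c), (3.1) and (3.2),

$$\Phi_{x_J}(tA^{-1}/2)\lesssim\Phi_{x_0}(tA^{-1}/2)+D_{x_0}(x_J-x_0)\lesssim\Delta.$$

Thus the conditions hold at the next call, with $\Delta/2$ in place of $\Delta$ and a suitable constant $Q_*$. Since $K$ does not depend on $Q$, the constants can be chosen in the order $K$, $L$, $c_*$, $Q_*$.

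There are $\lceil\log_2(\Delta_0/\varepsilon)\rceil$ stages, each with $c_*N=O(n^\theta)$ iterations. The first call of Algorithm 2.1 takes $O(1+\log\log Q_0)$ iterations, and each later call takes $O(1)$. □

The matrices $A$ and $W_k$ are always positive definite, and the proof uses only one fixed minimizer. Hessian matrices that are singular everywhere, and the unbounded solution sets that can accompany them, therefore need no separate treatment.

## 4. Arithmetic cost

We count exact arithmetic operations and comparisons. Let $\omega>2$ be such that $n\times n$ matrices can be multiplied and inverted in $O(n^\omega)$ operations. One may take $\omega<2.372$ [21].

**Lemma 4.1.** *If $f$ is given as a list of $m$ monomials, then $\Phi_x(\Sigma)$ and $B_x(\Sigma)$ can be computed in $O(m+n^2)$ operations. Each iteration of Algorithm 2.4 takes $O(m+n^\omega)$ operations.*

*Proof.* A monomial involves at most $p$ variables and contributes to at most $p^2$ entries of $G$. By Wick's formula, the expectation of a monomial of degree at most $p$ at $x+bz$ is a polynomial in $b$. Its coefficients can be computed from $O(1)$ entries of $x$ and $\Sigma$ in $O(1)$ operations. Integrating over $b$ gives $B_x(\Sigma)$. The same formula gives $\Phi_x(\Sigma)=\mathbb Ef(x+z)-f(x)$.

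The value, the gradient and the restriction of $f$ to a line cost $O(m+n)$ operations. Once the restriction is known, each bisection costs $O(1)$. The rest of an iteration consists of $O(1)$ matrix products and inversions. The parameters $s$ in Algorithm 2.1 are obtained by successive squaring. □

For rational input, the bounds $\Delta_0$ and $R$ need not be supplied. We use the following case of [9, Theorem 1.1]. *A convex polynomial with rational coefficients and encoding length $\mathcal L$ that is bounded below on $\mathbb R^n$ has a minimizer of norm at most $2^{\mathcal L^{O(1)}}$.* Here $\mathcal L\ge\max\{n,2\}$.

**Theorem 4.1.** *Let $f$ be a convex polynomial of degree at most $p$ that is bounded below. Suppose that it is given by $m$ monomials with rational coefficients and has encoding length $\mathcal L$. For $0<\epsilon\le1/2$, a point $x$ with*

$$f(x)-f^*\le\epsilon\,(f(0)-f^*)$$

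*can be computed deterministically in*

$$O\Big(\big(n^{\frac{p-2}{3p-2}}\log(n/\epsilon)+\log^2\mathcal L\big)(m+n^\omega)\Big)$$

*exact arithmetic operations and comparisons.*

*Proof.* If $g(0)=0$, return $0$. Otherwise let $\delta=f(0)-f^*$. The cited theorem gives a bound $R=2^{\mathcal L^{O(1)}}$ on the norm of a minimizer $x^*$, and $\delta\le\|g(0)\|R$. A step of length $2^{-O(\mathcal L)}$ along a coordinate with a nonzero linear coefficient shows that $\delta\ge2^{-O(\mathcal L)}$. Thus $2^{-E}\le\delta\le2^E$ for a known integer $E=\mathcal L^{O(1)}$.

We test a value $\Delta=2^i$, $|i|\le E$, as follows. Run Algorithm 2.1 at $x=0$ with $A=I$ and

$$Q=4+\frac{R^2+\Phi_0(tI)}\Delta=2^{\mathcal L^{O(1)}}.$$

This takes $O(\log\mathcal L)$ iterations. With the output matrix, compute $\gamma=g(0)^{\mathrm T}A^{-1}g(0)$.

Suppose that $\delta\ge\Delta$. Then there is $h\in[0,x^*]$ with $f(h)=f(0)-\Delta$, and $f$ varies by at most $\Delta$ on $[0,h]$. Convexity and Lemma 3.3 give

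$$\Delta\le-g(0)^{\mathrm T}h\le\sqrt{\gamma K\Delta}.$$

Hence the outcome $\gamma<\Delta/K$ certifies that $\delta<\Delta$.

Suppose instead that $\gamma\ge\Delta/K$. Let $u$ be the positive multiple of $-A^{-1}g(0)$ with $\|u\|_A^2=c^2t$, where $0<c\le1$. By (3.4),

$$f(u)\le f(0)-ct/\sqrt K+O(c^2t).$$

A small constant $c$ then shows that $\delta\gtrsim t=\Delta/n$.

Bisection over $i$ therefore finds, after $O(\log\mathcal L)$ tests, a number $\Delta_0$ with $\delta\le\Delta_0\le Cn\delta$ for a constant $C$. Each required power of two costs $O(\log\mathcal L)$ multiplications. Now apply Theorem 3.1 with $\bar x=0$ and $\varepsilon=\epsilon\Delta_0/(Cn)$, and use Lemma 4.1. □

Table 1 compares the cost per digit of accuracy with that of the cutting-plane method [10], run with gradients computed from the monomials. Logarithmic factors and initialization are omitted.

**Table 1.** Arithmetic operations per digit of accuracy.

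| Input | Cutting planes [10] | Algorithm 2.4 |
|---|---|---|
| Degree $p$, $m$ monomials | $nm+n^3$ | $n^\theta m+n^{\omega+\theta}$ |
| Degree $p$, $m\le n^2$ | $n^3$ | at most $n^{2.71}$ |
| Dense quartic | $n^5$ | $n^{4.2}$ |

Theorem 3.1 does not depend on how $f$ is represented. For example, if $f(x)=\sum_i\phi_i(a_i^{\mathrm T}x)$, then $B_x(\Sigma)=\sum_iw_ia_ia_i^{\mathrm T}$, where the weight $w_i$ is determined by $\phi_i$, $a_i^{\mathrm T}x$ and $a_i^{\mathrm T}\Sigma a_i$. For even $p$, the theorem thus recovers the exponent of [12] for $\ell_p$-regression.

## 5. Concluding remarks

We have shown that, after a short initialization, every convex polynomial of fixed even degree $p\ge4$ with a minimizer can be minimized with $O(n^{(p-2)/(3p-2)})$ Newton-type iterations per digit of accuracy. This holds however singular or badly scaled its Hessian matrices are. Averaged Hessian matrices take the place of the decomposition into simple terms on which the earlier sublinear bounds relied.

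The results have the following limits.

- They concern unconstrained problems and exact arithmetic. We do not bound the bit complexity.
- The method computes averaged Hessian matrices from a description of $f$, so the bound is not a bound for a pointwise Hessian oracle.
- The constants may grow quickly with $p$, and no numerical experiments are reported.
- We do not prove that the exponent is optimal.
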